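# A Computation-Free Proof of the Stochastic Ordering of Symmetric Core Event Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $n$ balls without replacement from an urn, and require the count of each color to lie in an interval centered at half the number of balls of that color. Levin showed that the probability of meeting all the requirements does not increase as $n$ moves away from half the size of the urn. We give a short, self-contained proof that uses no binomial coefficients. After a standard reduction to two colors, and for $n$ at least half the size of the urn, the probability is the minimum of two non-increasing functions of $n$.

**Keywords:** Multiple hypergeometric distribution; sampling without replacement; stochastic ordering; symmetric core; unimodality.

## 1. Introduction and preliminaries

Write $[a]=\{0,1,\dots,a\}$. An urn holds $t=s_1+\cdots+s_m$ balls, of which $s_j\ge 0$ have color $j$. For $n\in[t]$, choose $n$ of the balls uniformly at random without replacement, and let $X_j$ count those of color $j$. Then $X=(X_1,\dots,X_m)$ has the multiple hypergeometric distribution. We use $P_n$ and $E_n$ for probability and expectation at sample size $n$, and $I[\cdot]$ for an indicator.

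For each color fix an integer interval $B_j=\{l_j,\dots,u_j\}$ with $0\le l_j\le u_j$ and $l_j+u_j=s_j$, and put $B=B_1\times\cdots\times B_m$. Following Levin (2023), we call $[X\in B]$ a *symmetric core event*. The purpose of this note is to give a simpler proof of his theorem.

**Theorem 1** (Levin, 2023). *Every symmetric core event satisfies*

$$P_n[X\in B]\ \ge\ P_{n'}[X\in B] \tag{1}$$

*whenever $\lceil t/2\rceil\le n<n'\le t$ or $0\le n'<n\le\lfloor t/2\rfloor$.*

For example, if a shuffled deck is split between two players, an even split maximizes the chance that both hold every rank. The difficulty is that one more card can either complete the hand that receives it or spoil the hand that gives it up.

Levin's proof calculates the chances of these two outcomes and compares them color by color. The closest other work is that of Kahn and Neiman (2011). Their Lemma 15 (in the arXiv numbering), recalled at the end of Section 2, is a weighted two-color form of Theorem 1, and it yields the theorem on iteration. They reduce the weights to intervals and then make the same kind of comparison. Theorem 1 also follows from the stronger log-concavity theorem of Liggett (1997). Liggett's proof is long, and the short proof by Gurvits (2008) rests on the Alexandrov–Fenchel inequalities.

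We use none of these results. Our first step is the reduction to intervals found in Kahn and Neiman, a classical device for symmetric unimodal functions (see Dharmadhikari and Joag-Dev, 1988). The contribution of this note is to replace the calculation that follows it by the minimum formula (3) and a one-ball average. Section 2 contains the proof, and Section 3 compares it with the earlier ones.

## 2. Proof of Theorem 1

Call a non-negative function $q$ on $[a]$ *peaked* if $q(k)$ is a non-increasing function of $|k-a/2|$, and set $q=0$ outside $[a]$. We must show that $p(n)=P_n[X\in B]$ is peaked on $[t]$. The balls left in the urn form a uniform sample of size $t-n$, and they meet the constraints exactly when the drawn balls do. Hence $p(n)=p(t-n)$, and it suffices to show that $p$ is non-increasing for $n\ge t/2$.

We use induction on $t$, allowing any number of colors and discarding colors that have no balls. If at most one color remains, $p$ is the indicator of a symmetric interval, which is peaked. So let $m\ge2$.

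**Step 1. Two colors suffice.** Let $a=t-s_m$ and $Z=X_1+\cdots+X_{m-1}$. Let $q(k)$ be the probability that a sample of size $k$ from the $a$ balls of the first $m-1$ colors meets the constraints on those colors. By induction $q$ is peaked, so

$$q(k)=\sum_{0\le i\le a/2} w_i\, I[\,i\le k\le a-i\,],\qquad w_i=q(i)-q(i-1)\ge0. \tag{2}$$

Conditioning on $Z$ gives

$$p(n)=E_n\big\{q(Z)\,I[X_m\in B_m]\big\}=\sum_{0\le i\le a/2} w_i\,P_n[\,i\le Z\le a-i,\ X_m\in B_m\,].$$

If the first $m-1$ colors are regarded as one, each event on the right is a symmetric core event for a two-color urn with $t$ balls. The weights do not depend on $n$, so we may assume $m=2$.

**Step 2. The probability is a minimum.** Since $(u_1+l_2)+(u_2+l_1)=t$, we may number the two colors so that $u_1+l_2\le t/2$. Let $n\ge t/2$. Then $X_1\le u_1$ forces $X_2=n-X_1\ge l_2$, so $[X\in B]$ is the intersection of the events

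$$[\,l_1\le X_1\le u_1\,]\qquad\text{and}\qquad [\,X_1\le u_1,\ X_2\le u_2\,]=[\,n-u_2\le X_1\le u_1\,].$$

These confine $X_1$ to intervals with the same upper limit, so one of them contains the other. Therefore

$$p(n)=\min\big\{\,P_n[X_1\in B_1],\ \ P_n[X_1\le u_1,\ X_2\le u_2]\,\big\}\qquad(n\ge t/2). \tag{3}$$

The second term is non-increasing in $n$, because drawing another ball cannot lower a count. It remains to treat the first term, $r(n)=P_n[X_1\in B_1]$.

**Step 3. The first term is non-increasing.** Mark one ball of color 2. Let $g(k)$ be the probability that $X_1\in B_1$ for a sample of size $k$ from the other $t-1$ balls. This is a symmetric core event in which color 2 is allowed its whole range, so $g$ is peaked on $[t-1]$ by induction. Conditioning on whether the marked ball is drawn gives

$$r(n)=\frac nt\,g(n-1)+\Big(1-\frac nt\Big)\,g(n). \tag{4}$$

For $t/2\le n<t$, the points $n-1,\ n,\ n+1$ lie at non-decreasing distances from $(t-1)/2$, so $g(n-1)\ge g(n)\ge g(n+1)$. By (4), $r(n)$ is an average of the first two of these values and $r(n+1)$ is an average of the last two. Thus

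$$r(n)\ \ge\ g(n)\ \ge\ r(n+1).$$

Both terms in (3) are therefore non-increasing for $n\ge t/2$, and so is their minimum. This completes the induction and proves Theorem 1. □

The version with weights follows by expanding each weight function as in (2) and applying the theorem to each term.

**Corollary to Theorem 1.** *If $f_j$ is peaked on $[s_j]$ for every $j$, then $n\mapsto E_n\{f_1(X_1)\cdots f_m(X_m)\}$ is peaked on $[t]$.* □

For $m=2$ this is the lemma of Kahn and Neiman. They state it as the ultra-unimodality of the convolution of two symmetric ultra-unimodal sequences, where $(c_0,\dots,c_a)$ is *ultra-unimodal* if $c_k/\binom ak$ is unimodal.

## 3. Discussion

The direct proofs of Levin and of Kahn and Neiman write $p(n)-p(n+1)$ as the probability of leaving the core on the next draw minus the probability of entering it. To find the sign of this difference, they list the boundary events and evaluate their probabilities. They then pair the terms by a binomial identity and compare what remains, using the unimodality of the binomial coefficients and the constraints on the other colors.

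Formula (3) makes all of that unnecessary. At each sample size $n\ge t/2$, a two-color core event either constrains only one color or imposes only upper bounds. Levin's argument for $m=2$ already observes that one constraint can force another, and uses this to compare boundary terms. Applied to the whole event, the observation removes the need for those terms.

The two remaining ingredients are familiar. Identity (4) is the degree-elevation rule for Bernstein coefficients, read in terms of an urn. The monotonicity of the second term in (3) is an instance of the negative dependence studied by Block, Savits and Shaked (1985). Levin considered using that property and set it aside because the indicator of a core is not monotone in the counts. Formula (3) shows that, after the reduction to two colors, it handles everything except a single constraint on a single color.
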